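\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\Gl}{\mathrm{Gl}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Invariant cone fields and controllability of nonlinear control systems on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider smooth control systems, with arbitrary drift and control range, on a closed connected oriented manifold $M$ of dimension $d\geq2$, and assume the Lie algebra rank condition on the frame bundle. We prove that such a system is controllable together with its linearization if and only if it is controllable on $M$ and leaves invariant no field of convex cones, defined up to sign, in $\bigwedge^kTM$, $1\leq k\leq d-1$. On surfaces and on even-dimensional spheres, controllability on $M$ already excludes these cones. Under a stronger rank condition, which is open and dense, the same criterion characterizes the systems whose flows approximate every orientation preserving diffeomorphism, with derivatives, outside sets of small volume. As a consequence, a generic system on a closed oriented surface steers probability densities approximately in $L^1$ if and only if it steers a single point.
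\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 93B27, 22E46, 37D30

\section{Introduction}

The subject of this paper is the role of invariant cones in the controllability of nonlinear systems. The model is the bilinear system $\dot x=Ax+uBx$, with $A$ and $B$ generating $\mathfrak{sl}(d,\R)$. Continuing the work of Do Rocio, San Martin and Santana \cite{RSS}, Castelani, Cossich, Santana and Viscovini \cite{CCSV} proved that its semigroup is the whole of $\Sl(d,\R)$ exactly when it has no invariant proper cone in any exterior power $\bigwedge^k\R^d$, $1\leq k\leq d-1$. We show that cones in exterior powers play the same role for nonlinear systems on closed manifolds, and that on some manifolds the topology rules them out.

Let $M$ be a closed connected oriented manifold of dimension $d\geq2$, and consider a smooth control system together with its linearization,
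\begin{equation}\label{system}
\dot x=f(x,u),\qquad \dot\Psi=D_xf(x,u)\,\Psi,\qquad x\in M,\ u\in U.
\end{equation}
No symmetry, recurrence or unboundedness of the controls is assumed. The two equations form a system on the bundle $\Fr(M)$ of positive frames. This system and its projections to flag bundles arise in the theory of Lyapunov exponents, and their control sets have been studied for a long time (see Arnold and San Martin \cite{ASM}, San Martin \cite{SM} and Colonius and Kliemann \cite{CK}). A more demanding problem, promoted by Brockett \cite{Br}, is to steer a whole density of initial states, or the flow map itself, with one open loop control. For driftless systems this was treated by Agrachev and Sarychev \cite{AS1,AS2}, and with feedback by Agrachev and Caponigro \cite{AC}. Recent results concern volume preserving systems (Agrachev and Kazandjian \cite{AK}) and Lie bracket conditions for controllability in small time (Beauchard and Pozzoli \cite{BP}). Here we look for necessary and sufficient conditions, with no restriction on the time.

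Our main result, Theorem \ref{main}, assumes the Lie algebra rank condition on $\Fr(M)$. It states that (\ref{system}) is controllable on $\Fr(M)$ if and only if it is controllable on $M$ and has no invariant cone field in $\bigwedge^kTM$, for any $k\in\{1,\ldots,d-1\}$. The cones are defined up to sign, that is, possibly on a double cover. Under the same rank condition, we prove in Theorem \ref{topology} that a controllable system has no invariant cone field if $M$ is a surface, or if $TM$ has no nontrivial continuous subbundle. On these manifolds, control of the state implies control of the linearization. In dimension three this fails for perturbations of an Anosov flow.

We then assume the rank condition on $2$-jets and on pairs of points, which holds for an open and dense set of pairs of vector fields. In this case Theorem \ref{diffeo} shows that there is no obstruction of higher order. A controllable system has no invariant cone field if and only if its flows approximate every orientation preserving diffeomorphism, with any number of derivatives, outside sets of arbitrarily small volume. In particular, on closed oriented surfaces and even-dimensional spheres, a system satisfying this rank condition is controllable if and only if its Liouville equation is approximately controllable in $L^1$.

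As in \cite{CCSV}, the starting point is the flag type of a semigroup, due to San Martin and Tonelli \cite{SM,SMT}. We apply it to the derivatives of the flow along closed trajectories through a point. This semigroup need not be connected, and an example in \cite{CCSV} shows that a proper disconnected semigroup may have no invariant cone. We get around this by constructing a continuous plane field on all of $M$, which allows us to use the connectedness of the semigroup of the system instead.

Several other ideas have a history. Controls which are regular at all points go back to Sontag \cite{So} and Coron \cite{Co}. The alternative between homotheties and domination is analogous to the dichotomy of Bonatti, D\'{\i}az and Pujals \cite{BDP} for $C^1$-generic diffeomorphisms, and domination is related to invariant cones in Bochi and Gourmelon \cite{BG}. On surfaces we use Sullivan's cycles \cite{Su}. In Section 6 we use the maximum principle for stationary measures, familiar from Furstenberg's boundary theory, and the rescaling by which Nakai \cite{Na} and Loray and Rebelo \cite{LR} find flows in the closure of a pseudogroup.

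The paper is organized as follows. Section 2 fixes the terminology and recalls the known results that we need. In Section 3 we study the semigroup of closed trajectories. Section 4 contains the construction of the cone fields and the controllability criterion. In Section 5 we find topological obstructions to cone fields, and in Section 6 we pass to diffeomorphisms and densities. The last section is devoted to examples.

\section{Preliminaries}

In this section we set up the notation and state the facts taken from geometric control theory (see \cite{AgSa,Ju}) and from the theory of semigroups.

Throughout the paper $M$ is a compact connected oriented $C^\infty$ manifold without boundary, of dimension $d\geq2$. It carries a Riemannian metric of total volume $1$, and $Jg$ denotes the Jacobian of a diffeomorphism $g$. A \textbf{control system} is a set $\Sigma$ of smooth vector fields on $M$, such as $\{f(\cdot,u);\ u\in U\}$. Its semigroup is
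$$S=\{e^{t_nX_n}\circ\cdots\circ e^{t_1X_1};\ t_i\geq0,\ X_i\in\Sigma,\ n\in\mathbb{N}\},$$
and the reversed system $-\Sigma$ has semigroup $S^{-1}$. The semigroup acts on $\Fr(M)$, on the Grassmann bundles $\mathbb{G}_k(TM)$ and on the connected manifold $M^{(2)}$ of pairs of distinct points. We say that $\Sigma$ is \textbf{controllable} on one of these spaces if $S$ is transitive on it.

Let $L$ be the Lie algebra generated by $\Sigma$. We use two rank conditions.
\begin{itemize}
\item[(R1)] For all $x\in M$, every $1$-jet of a vector field at $x$ is the jet of an element of $L$.
\item[(R2)] The same holds for $2$-jets, and $\{(Y(x),Y(y));\ Y\in L\}=T_xM\times T_yM$ whenever $x\neq y$.
\end{itemize}
Thus (R1) is the Lie algebra rank condition on $\Fr(M)$, while (R2) is the rank condition on second order frames and on $M^{(2)}$. Clearly (R2) implies (R1).

On a connected manifold where the rank condition holds, the group generated by $S$ is transitive (Chow), and all orbits of $S$ and of $S^{-1}$ have nonempty interior (Krener). Hence we have the following test.
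\begin{itemize}
\item[(K)] Under the rank condition, $S$ is transitive provided that for all nonempty open sets $O,O'$ there is $g\in S$ with $gO\cap O'\neq\emptyset$.
\end{itemize}

The next lemma is a variant of \cite[Theorem 1]{AS1}.

\begin{lemma}\label{generic}
The pairs of vector fields $(f_0,f_1)$ whose Lie algebra satisfies {\rm(R2)} form an open and dense set in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
Generically $f_0$ and $f_1$ have no common zero. Then, given $x\neq y$, one of $f_0$, $f_1$, $f_0+f_1$ vanishes at neither point. Call it $X$, let $Y$ be another of the three, and choose charts at $x$ and $y$ where $X=\partial_1$. The $2$-jets at $x$ and $y$ of the fields $\mathrm{ad}_X^{3j}Y=\partial_1^{3j}Y$, $0\leq j<n$, consist of pairwise different Taylor coefficients of $Y$. So the multijets for which they fail to span lie in a finite union of submanifolds, whose codimension exceeds $2d$ if $n$ is large. Density follows from the multijet transversality theorem.

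If (R2) holds, finitely many brackets span the $2$-jets at all points, and this persists under perturbation. For $y$ near $x$, the map $Y\mapsto(Y(x),(Y(y)-Y(x))/|y-x|)$, written in a chart and restricted to the span of these brackets, is close to the surjective map $Y\mapsto(Y(x),DY(x)v)$, where $v=(y-x)/|y-x|$. Hence the condition on pairs holds near the diagonal, uniformly for nearby systems. Away from the diagonal it persists by compactness.
\end{proof}

From the theory of flag type we need only the following statement (see \cite{SM,SMT}, and \cite[Section 2]{CCSV} for a summary).

\begin{theorem}\label{flag}
Let $T\subset\Sl(d,\R)$ be a proper semigroup with nonempty interior. Then $T$ is not transitive on any Grassmannian $\mathbb{G}_j(d)$, $1\leq j\leq d-1$. Moreover, there are $k\in\{1,\ldots,d-1\}$ and subspaces $E_0$, $F_0$, of dimensions $k$ and $d-k$, such that $aE_0\cap F_0=\{0\}$ for all $a\in T$.
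\end{theorem}

Here $k$ is any element of the flag type of $T$. The subspaces $E_0$ and $F_0$ are spanned by the first $k$ and the last $d-k$ eigenvectors of a split regular element of $\inte T$. The invariant control set in $\mathbb{G}_k(d)$ contains $E_0$ and lies in the open Bruhat cell of subspaces transverse to $F_0$, which gives the last assertion.

A closed convex cone is \textbf{pointed} if it contains no line, and \textbf{generating} if it has nonempty interior. Let $\hat M$ be $M$ or a connected double cover of $M$, and let $\hat S$ be the semigroup of the lift of $\Sigma$ to $\hat M$. An \textbf{invariant cone field of degree $k$} is a closed set $W\subset\bigwedge^kT\hat M$ whose fibres are pointed and generating convex cones, and such that $Dg(W)\subset W$ for all $g\in\hat S$. We always take $1\leq k\leq d-1$.

\section{Regular controls and closed trajectories}

In this section we assume (R1). We construct a control which is regular at all points simultaneously, and we use it to reduce controllability on $\Fr(M)$ to a question about a semigroup of $\Sl(d,\R)$.

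Let $\mathcal{J}$ be the manifold of all orientation preserving linear isomorphisms $T_xM\rightarrow T_yM$, $x,y\in M$, and let $\mathcal{J}_x\simeq\Fr(M)$ consist of those with source $x$. Put
$$\G=\{Dg(x);\ g\in S,\ x\in M\}\subset\mathcal{J}.$$
Composition with $Dg$, $g\in S$, on either side is a diffeomorphism of $\mathcal{J}$ sending $\G$ into $\G$. Therefore it sends $\inte\G$ into $\inte\G$.

\begin{lemma}\label{regular}
There is a smooth family $g_t\in S$, with $t$ in an open subset of a Euclidean space, such that $t\mapsto Dg_t(x)\in\mathcal{J}_x$ is a submersion for every $x\in M$. In particular, $Dg_t(x)\in\inte\G$ for all $t$ and $x$.
\end{lemma}

\begin{proof}
For a word $w=(X_1,t_1)\cdots(X_n,t_n)$, with $t_i\geq0$, put $h_j=e^{t_jX_j}\circ\cdots\circ e^{t_1X_1}$, and let $V(w)$ be the span of the vector fields $h_j^*X_j$. We have $\partial h_n/\partial t_j=Dh_n(h_j^*X_j)$. So it suffices to find $w$ such that $V(w)$ realizes all $1$-jets at all points. Indeed, by compactness this property is open in $(t_1,\ldots,t_n)$, and so the times can be made positive.

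By (R1) and compactness, there are $Z_1,\ldots,Z_m\in\Sigma$ and $\ell$ such that their brackets of length at most $\ell$ span the $1$-jets everywhere. We claim that for each $s$ there are words $w_n$ in the letters $Z_i$, with total time tending to $0$, such that every bracket of length at most $s$ is a $C^\infty$ limit of elements of $V(w_n)$. The case $s=\ell$ proves the lemma.

For $s=1$ take $(Z_1,0)\cdots(Z_m,0)$. Suppose the claim holds for $s$, and consider the words
$$w_{n,\tau}=w_n\,(Z_1,\tau)\,w_n\,(Z_2,\tau)\cdots(Z_m,\tau)\,w_n .$$
Put $c_0=\mathrm{id}$ and $c_i=e^{\tau Z_i}\circ c_{i-1}$, and let $Y$ be a bracket of length at most $s$. The diffeomorphisms defined by $w_n$ tend to the identity in $C^\infty$. Hence, for fixed $\tau$, each of $c_0^*Y,\ldots,c_m^*Y$ is a limit of elements of $V(w_{n,\tau})$ as $n\rightarrow\infty$. Moreover,
$$\frac{c_i^*Y-c_{i-1}^*Y}{\tau}\longrightarrow[Z_i,Y]\qquad\mbox{as }\tau\rightarrow0 .$$
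A diagonal sequence gives the claim for $s+1$.
\end{proof}

From now on $g_t$ denotes this family and $f=g_{t_0}$ is one of its members. In the rest of this section we also assume that $\Sigma$ is controllable on $M$. For $p\in M$ define
$$\Gamma_p=\{Dg(p);\ g\in S,\ g(p)=p\}\subset\Gl^+(T_pM),$$
and let $\bar\Gamma_p\subset\Sl(T_pM)$ be its image under $a\mapsto(\det a)^{-1/d}a$. Both semigroups have nonempty interior, because $D(hf)(p)\in\inte\G$ when $h\in S$ takes $f(p)$ to $p$. Note that $\Sigma$ is controllable on $\Fr(M)$ if and only if $\Gamma_p=\Gl^+(T_pM)$.

Since the total volume of $M$ is fixed, the determinant gives no obstruction.

\begin{lemma}\label{volume}
The semigroup $\Gamma_p$ has elements with $\det>1$ and elements with $\det<1$.
\end{lemma}

\begin{proof}
Let $t$ range over a relatively compact open set of parameters. The sets $O=\{g_t(p)\}$ and $O'=\{g_t^{-1}(p)\}$ are open. By controllability, $M$ is covered by finitely many sets $hO$, and also by finitely many sets $h^{-1}O'$, with $h\in S$. Hence for each $x$ there are $a_x,b_x\in S$ with $a_x(p)=x$ and $b_x(x)=p$, whose Jacobians are bounded independently of $x$.

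Suppose that $\det\geq1$ on $\Gamma_p$. Applying this to $b_{g(x)}\,g\,a_x$, we find $c>0$ such that $Jg(x)\geq c$ for all $g\in S$ and $x\in M$. The function $\rho(x)=\inf_{g\in S}Jg(x)$ is upper semicontinuous, takes values in $[c,1]$, and satisfies
$$\rho(x)\leq\rho(g(x))\,Jg(x),\qquad g\in S.$$
The two sides have the same integral, so they agree almost everywhere. Thus $Jg\leq1/c$ almost everywhere, and by continuity everywhere. So $\det$ is bounded on the semigroup $\Gamma_p$, which forces $\det=1$ on $\Gamma_p$. This contradicts $\inte\Gamma_p\neq\emptyset$. The other assertion follows by considering $-\Sigma$.
\end{proof}

\begin{proposition}\label{full}
If $\bar\Gamma_p=\Sl(T_pM)$, then $\Gamma_p=\Gl^+(T_pM)$.
\end{proposition}

\begin{proof}
As $\inte\Gamma_p$ is an ideal of $\Gamma_p$, Lemma \ref{volume} gives $a\in\inte\Gamma_p$ with $\det a>1$. Perturb $a$ so that its eigenvalues are distinct and have arguments in $\pi\mathbb{Q}$. After passing to a power, $a$ is diagonal in a real basis. Let $w\in\Sl(T_pM)$ permute this basis cyclically, up to sign, and take $\mu>0$ with $\mu w\in\Gamma_p$. Then $w^{d}=\pm I$ and $(a^nw)^d=(\det a)^nw^d$, so that
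$$(a^n\mu w)^{2d}=\mu^{2d}(\det a)^{2n}I\in\inte\Gamma_p .$$
Therefore the open semigroup $\{s\in\R;\ e^sI\in\inte\Gamma_p\}$ contains a positive number. In the same way it contains a negative number, hence it equals $\R$. Thus $I\in\inte\Gamma_p$, and the result follows because $\Gl^+(T_pM)$ is connected.
\end{proof}

\section{Cone fields, flag type and controllability}

In this section we build an invariant cone field out of the flag type of $\bar\Gamma_p$ and deduce the controllability criterion. Up to and including Proposition \ref{cone}, we assume that $\Sigma$ satisfies (R1), is controllable on $M$, and is not controllable on $\Fr(M)$.

By Proposition \ref{full}, $\bar\Gamma_p$ is proper. Theorem \ref{flag} then gives $k$ and subspaces $E_0,F_0\subset T_pM$, of dimensions $k$ and $d-k$, with
\begin{equation}\label{star}
aE_0\cap F_0=\{0\}\qquad\mbox{for all }a\in\Gamma_p .
\end{equation}
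Consider the compact sets
$$C=\mathrm{cl}(SE_0)\subset\mathbb{G}_k(TM),\qquad C^*=\mathrm{cl}(S^{-1}F_0)\subset\mathbb{G}_{d-k}(TM).$$
They are invariant under $S$ and $S^{-1}$ respectively, and all their fibres $C_x$, $C_x^*$ are nonempty.

\begin{lemma}\label{transverse}
Let $a:T_xM\rightarrow T_yM$ belong to $\inte\G$. Then $aP\cap Q=\{0\}$ for all $P\in C_x$ and $Q\in C_y^*$.
\end{lemma}

\begin{proof}
Suppose that $av\in Q$ for some $0\neq v\in P$. Take $b_n,c_n\in S$ with $Db_n(E_0)\rightarrow P$ and $Dc_n^{-1}(F_0)\rightarrow Q$, and take vectors $v_n\rightarrow v$ and $w_n\rightarrow av$ in these subspaces. There are $a_n\rightarrow a$ in $\mathcal{J}$ with $a_nv_n=w_n$. For large $n$ we have $a_n\in\G$, and then $Dc_n\circ a_n\circ Db_n(p)\in\Gamma_p$ contradicts (\ref{star}).
\end{proof}

\begin{proposition}\label{splitting}
There is a continuous $Df$-invariant splitting $TM=E\oplus F$, with $E$ of rank $k$, such that $Dg(E)$ is transverse to $F$ for every $g\in S$. It is dominated, that is, $\|Df^n|_{F_x}\|\,\|(Df^n|_{E_x})^{-1}\|$ tends to zero exponentially and uniformly in $x$.
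\end{proposition}

\begin{proof}
By Lemma \ref{regular} and compactness, there is $\varepsilon\in(0,1)$ such that $b\,Df(x)\in\inte\G$ for all $x$ and all endomorphisms $b$ of $T_{f(x)}M$ with $\|b-I\|\leq\varepsilon$. Define
$$C'=Df(C),\qquad C''=\{bP;\ P\in C',\ \|b-I\|\leq\varepsilon\}.$$
These sets are compact and $C'\subset C''\subset C$. By Lemma \ref{transverse}, the planes of $C''_x$ are transverse to those of $C_x^*$, and by compactness the angles are bounded below. Hence there are $\delta,r,R>0$ such that, for all $x$, $P\in C'_x$ and $Q\in C^*_x$:
\begin{itemize}
\item[a)] the map $b_{P,Q}$ equal to $I$ on $P$ and to $(1+\delta)I$ on $Q$ satisfies $\|b_{P,Q}-I\|\leq\varepsilon$;
\item[b)] the graph of every linear map $\phi:P\rightarrow Q$ with $\|\phi\|\leq r$ belongs to $C''_x$;
\item[c)] every plane in $C''_x$ is the graph of some $\phi:P\rightarrow Q$ with $\|\phi\|\leq R$.
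\end{itemize}

Fix $x$, $n\geq1$, $P_0\in C'_x$ and $Q_n\in C^*_{f^n(x)}$. For $0\leq j\leq n$ put $P_j=Df^j(P_0)\in C'$ and $Q_j=Df^{j-n}(Q_n)\in C^*$. The map $Df^n(x)$ acts on graphs by the linear operator
$$\Lambda:\mathrm{Hom}(P_0,Q_0)\rightarrow\mathrm{Hom}(P_n,Q_n),\qquad\Lambda\phi=Df^n\circ\phi\circ(Df^n|_{P_0})^{-1}.$$
The perturbed product $(b_{P_n,Q_n}Df)\cdots(b_{P_1,Q_1}Df)$ acts on graphs by $(1+\delta)^n\Lambda$. By a), it sends $C_x$ into $C''$. So b) and c) yield
\begin{equation}\label{dom}
\|Df^n|_{Q_0}\|\,\|(Df^n|_{P_0})^{-1}\|=\|\Lambda\|\leq\frac{R}{r}(1+\delta)^{-n}.
\end{equation}
Using c) again, we see that the diameters of the fibres of $Df^n(C')$ tend to zero uniformly. These compact sets decrease with $n$, so their intersection is a compact set with exactly one point in each fibre. It is therefore a continuous $Df$-invariant field of $k$-planes $E\subset C'$.

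The same argument for $-\Sigma$ and $f^{-1}$ gives a continuous $Df$-invariant field $F\subset C^*$. For $g\in S$ we have $Dg(E)=D(gf)(E)$, which is transverse to $F$ by Lemma \ref{transverse}. In particular $TM=E\oplus F$. Domination is (\ref{dom}) with $P_0=E_x$ and $Q_0=F_x$.
\end{proof}

Now we can use the connectedness of the semigroup of the system.

\begin{proposition}\label{cone}
There is an invariant cone field $W$ of degree $k$ which has a continuous nowhere vanishing section.
\end{proposition}

\begin{proof}
Let $\hat M=M$ if $E$ is orientable, and otherwise let $\hat M$ be the orientation cover of $E$. On $\hat M$ take a continuous $k$-vector field $\xi$ spanning $\bigwedge^kE$, and the continuous $k$-form $\eta$ with kernel $F$ and $\eta(\xi)=1$. By Proposition \ref{splitting}, $\eta(Dg\,\xi(x))\neq0$ for all $g\in\hat S$. Each $g$ is joined to the identity by a path in $\hat S$, so this number is positive. Define
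$$W=\Big\{w\in{\textstyle\bigwedge^k}T\hat M;\ \eta(Dg\,w)\geq0\mbox{ for all }g\in\hat S\Big\}.$$
This set is closed and $\hat S$-invariant. Its fibres are convex cones which contain $\xi$ and do not contain $-\xi$.

Let $\hat x\in\hat M$ lie over $x$. If $g\in S$ fixes $x$, then the square of a lift of $g$ fixes $\hat x$. Hence the subspaces $W_{\hat x}\cap-W_{\hat x}$ and $W_{\hat x}-W_{\hat x}$ are invariant under $a^2$ for all $a\in\Gamma_x$. This condition on $a$ is algebraic and $\inte\Gamma_x\neq\emptyset$, so it holds for all $a\in\Gl^+(T_xM)$. The squares generate this group, which is irreducible on $\bigwedge^kT_xM$. Therefore $W_{\hat x}$ is pointed and generating.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
Let $\Sigma$ be a control system satisfying {\rm(R1)} on a closed connected oriented manifold $M$ of dimension $d\geq2$. The following statements are equivalent:
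\begin{itemize}
\item[i)] $\Sigma$ is controllable on $\Fr(M)$;
\item[ii)] $\Sigma$ is controllable on $\mathbb{G}_j(TM)$ for some $j\in\{1,\ldots,d-1\}$;
\item[iii)] $\Sigma$ is controllable on $M$ and has no invariant cone field of degree $k$, for any $k\in\{1,\ldots,d-1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Each statement implies controllability on $M$, and $(i)\Rightarrow(ii)$ is clear. If $(ii)$ holds, then $\bar\Gamma_p$ is transitive on a Grassmannian, so $(i)$ follows from Theorem \ref{flag} and Proposition \ref{full}. Proposition \ref{cone} gives $(iii)\Rightarrow(i)$.

Finally, assume $(i)$ and let $W$ be an invariant cone field of degree $k$. As above, $W_{\hat x}$ is invariant under the squares of the elements of $\Gamma_x=\Gl^+(T_xM)$, hence under this whole group. The average over $\mathrm{SO}(d)$ of an interior point of $W_{\hat x}$ is again an interior point, so it is nonzero. But $\mathrm{SO}(d)$ fixes no nonzero $k$-vector when $0<k<d$. This contradiction proves $(iii)$.
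\end{proof}

\begin{remark}
Controllability on $\Fr(M)$ implies, for instance, that every point of $M$ lies on an exponentially stable periodic trajectory of some periodic open loop control. In fact, the monodromy can be any prescribed element of $\Gl^+(d,\R)$.
\end{remark}

\section{Cone fields and the topology of the state space}

In this section we show that on some manifolds the condition on cones in Theorem \ref{main} is automatic. Proposition \ref{splitting} already restricts the tangent bundle. The torus requires a different argument, for which we need two lemmas.

\begin{lemma}\label{cover}
If $\Sigma$ satisfies {\rm(R1)} and is controllable on $M$, then its lift to a connected double cover $\hat M$ is controllable.
\end{lemma}

\begin{proof}
An orbit $A=\hat S\hat p$ meets every fibre. If it contains one whole fibre, then it contains all of them. Otherwise it has exactly one point in each fibre, and then $gA\subset A$ implies $gA=A$ for all $g\in\hat S$. In that case $A$ is a proper subset invariant under the group generated by $\hat S$, contrary to Chow's theorem.
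\end{proof}

Let $W\subset TM$ be an invariant cone field of degree $1$, defined on $M$ itself. A \textbf{positive cycle} is a closed $1$-current of the form
$$Z(\omega)=\int\omega(v)\,d\mu(v),$$
where $\mu\neq0$ is a finite positive measure on the compact set of unit vectors of $W$. It has a class $[Z]\in H_1(M,\R)$. For $g\in S$, the current $g_*Z$ is a positive cycle in the same class, since $g$ is isotopic to the identity. For a vector field $Y$ we write $Z_Y(\omega)=\int_M\omega(Y)\,d\vol$.

\begin{lemma}\label{smoothing}
Assume that $\Sigma$ satisfies {\rm(R1)} and is controllable on $M$. Then every positive cycle $Z$ is homologous to a cycle $Z_Y$, where $Y$ is smooth and takes values in the interior of $W$ in $TM$.
\end{lemma}

\begin{proof}
Let $\chi\geq0$ be a smooth compactly supported function of the parameter $t$, with integral $1$. The cycle $Z_1=\int\chi(t)\,(g_t)_*Z\,dt$ is homologous to $Z$. Since $t\mapsto g_t(x)$ is a submersion for all $x$, integration along its fibres gives
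$$\int\chi(t)\,\omega(Dg_t\,v)\,dt=\int_M\omega(\kappa(y,v))\,d\vol(y),\qquad v\in T_xM,$$
where $\kappa(y,v)\in T_yM$ is smooth in $(y,v)$. If $0\neq v\in W_x$, then $\kappa(y,v)\in W_y$. Moreover, as $W_y$ is pointed, $\kappa(y,v)\neq0$ whenever $y=g_t(x)$ with $\chi(t)>0$. Hence $Z_1=Z_{Y_1}$, where $Y_1=\int\kappa(\cdot,v)\,d\mu(v)$ is smooth, takes values in $W$, and is nonzero on a nonempty open set $O$.

Choose $h_1,\ldots,h_m\in S$ such that the sets $h_jO$ cover $M$. Then $\frac1m\sum_j(h_j)_*Z_1=Z_{Y_2}$, with $Y_2$ taking values in $W\setminus0$. Now $Df(W\setminus0)\subset\inte W$, because $Df(x)\in\inte\G$ and the map $\mathcal{J}_x\rightarrow TM$, $a\mapsto av$, is open for $v\neq0$. So $f_*Z_{Y_2}$ has the required form.
\end{proof}

\begin{theorem}\label{topology}
Let $M$ be a closed connected oriented manifold of dimension $d\geq2$. Assume that $d=2$, or that $TM$ has no continuous subbundle of rank $k$ with $0<k<d$. Then every system which satisfies {\rm(R1)} and is controllable on $M$ is controllable on $\Fr(M)$, and has no invariant cone field.
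\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to prove controllability on $\Fr(M)$. Suppose it fails. Then $TM$ splits by Proposition \ref{splitting}, so we may assume $d=2$. Take $W$ and its section $\xi$ from Proposition \ref{cone}. By Lemma \ref{cover} we may replace $M$ by $\hat M$. Since $\xi$ is a vector field without zeros, $M$ is a torus and $H_1(M,\R)=\R^2$.

The probability measures $\mu$ which define positive cycles form a weak$^*$ compact convex set. It is nonempty, because it contains any limit of time averages along an integral curve of $\xi/|\xi|$. Let $K_1\subset\R^2$ be the compact convex set of their classes. Then $K=\bigcup_{s>0}sK_1$ is the set of classes of all positive cycles.

Represent a class in $K$ by $Z_Y$ as in Lemma \ref{smoothing}. It is Poincar\'e dual to the closed $1$-form $i_Y\vol$. This form has no zeros, so it is not exact, and hence $0\notin K$. If we add to $i_Y\vol$ a small closed $1$-form, the corresponding vector field still takes values in $W$. Hence $K$ is open. On the other hand, $K$ is closed in $\R^2\setminus\{0\}$, since $K_1$ is compact and does not contain $0$. By connectedness $K=\R^2\setminus\{0\}$, which is impossible because $K$ is convex.
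\end{proof}

\begin{remark}
The theorem applies to all spheres $S^{2n}$. The summands of a splitting of $TS^{2n}$ would be orientable with zero Euler classes, whereas $\chi(S^{2n})=2$.
\end{remark}

\section{Cone fields and controllability of diffeomorphisms}

In this section we extend the criterion from frames to diffeomorphisms and densities. We say that $\Sigma$ is \textbf{Lusin controllable} if, for every orientation preserving diffeomorphism $\Phi$ of $M$, every $r\in\mathbb{N}$ and every $\varepsilon>0$, there are a compact set $K$ with $\vol(K)>1-\varepsilon$ and a sequence in $S$ whose $r$-jets converge to those of $\Phi$ uniformly on $K$.

We begin with an auxiliary fact about pairs of points.

\begin{lemma}\label{pairs}
If $\Sigma$ satisfies {\rm(R2)} and is controllable on $M$, then it is controllable on $M^{(2)}$.
\end{lemma}

\begin{proof}
Let $(h_n)_{n\geq1}$ be $C^0$-dense in $S$. By the Markov--Kakutani theorem there is a probability measure $\nu$ on $M$ with $\nu(A)=\sum2^{-n}\nu(h_nA)$ for all Borel sets $A$. Its support is $S^{-1}$-invariant, so it equals $M$.

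Let $D\subset M\times M$ be the closure of the $S$-orbit of a point of $M^{(2)}$, and put $D_x=\{y;\ (x,y)\in D\}$. The function $\varphi(x)=\nu(D_x)$ is upper semicontinuous. From $h_nD_x\subset D_{h_n(x)}$ we get
$$\varphi(x)=\sum2^{-n}\nu(h_nD_x)\leq\sum2^{-n}\varphi(h_n(x)).$$
So the set where $\varphi$ is maximal is closed and $S$-invariant, and thus $\varphi$ is constant. Consequently $\nu(D_{h_n(x)}\setminus h_nD_x)=0$ for all $n$ and $x$. As $\nu$ has full support and $h_nD_x$ is closed, the interior of $D_{h_n(x)}$ is contained in $h_nD_x$.

It follows that $h_n^{-1}(\inte D)\subset D$, and by density $\inte D$ is $S^{-1}$-invariant. It is also $S$-invariant, and it meets $M^{(2)}$ by Krener's theorem. By Chow's theorem it contains $M^{(2)}$. Hence all orbits are dense, and (K) applies.
\end{proof}

In the next two lemmas we assume (R2) and controllability on $\Fr(M)$. Fix a positive chart centred at $p$, and for $s\in S$ put $s^{[n]}(x)=2^ns(2^{-n}x)$, where this is defined. We call a smooth map $H$ from an open subset of $\R^d$ to $\R^d$ a \textbf{limit map} if, for every $r$ and every compact set $K$ in its domain, there are $s_n\in S$ such that $s_n^{[n]}\rightarrow H$ in $C^r$ on $K$. Compositions of limit maps are limit maps. By a diagonal argument, so are their $C^\infty$ limits on compact sets.

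\begin{lemma}\label{local}
Every diffeomorphism of $\R^d$ which is isotopic to the identity with compact support is a limit map.
\end{lemma}

\begin{proof}
Let $\mathfrak{w}$ be the set of smooth vector fields $Y$ on $\R^d$ such that $e^{\tau Y}$, on its domain, is a limit map for every $\tau\geq0$. By the product formulas for sums and brackets of vector fields, $\mathfrak{w}$ is a closed convex cone and $\mathfrak{w}\cap-\mathfrak{w}$ is a Lie algebra.

If $s(0)=0$, then $s^{[n]}\rightarrow Ds(0)$. Hence $\mathfrak{w}$ contains the linear fields. Next, take $h\in S$ such that $hf$ fixes $0$ with derivative $I$. Given $v\in\R^d$, Lemma \ref{regular} provides $t_n\rightarrow t_0$ with $hg_{t_n}(0)=2^{-n}v$ for large $n$. Then $(hg_{t_n})^{[n]}(x)\rightarrow x+v$, so $\mathfrak{w}$ contains the constant fields.

Let $\Omega$ be the additive semigroup of homogeneous quadratic fields $q$ for which some $s\in S$ has the expansion $s(x)=x+q(x)+O(|x|^3)$. For such an $s$ we have
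$$s^{[n]}(x)=x+2^{-n}q(x)+O(4^{-n})$$
in every $C^r$ norm on compact sets. By the convergence of Euler's method, the iterates of $s^{[n]}$ of order $\lfloor2^n\tau\rfloor$ converge to $e^{\tau q}$. So $\mathfrak{w}$ contains the closed convex cone $\mathcal{Q}$ generated by $\Omega$.

We claim that $\mathcal{Q}$ contains all homogeneous quadratic fields. By (R2), Krener's theorem and controllability on $M$, the $2$-jets of the elements of $S$ fixing $p$ form a semigroup with nonempty interior. All linear parts in $\Gl^+(d,\R)$ occur in it, so $\Omega$ has nonempty interior as well. Given $a\in\Gl^+(d,\R)$, choose jets $\alpha,\beta$ in this semigroup with linear parts $a$ and $a^{-1}$. Composing $\alpha$, the jet $x+nq(x)$ and $\beta$, we get
$$n\,(a\circ q\circ a^{-1})+q_0\in\Omega\qquad(q\in\Omega,\ n\geq1),$$
where $q_0$ is the quadratic part of $\alpha\beta$. Hence $\mathcal{Q}$ is $\Gl^+(d,\R)$-invariant, and averaging gives an $\mathrm{SO}(d)$-invariant interior point $\bar q$. For each $x$ there is a rotation equal to $-I$ on a plane containing $x$ and $\bar q(x)$. Therefore $\bar q(x)=\bar q(-x)=-\bar q(x)$. So $0\in\inte\mathcal{Q}$, which proves the claim.

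Since $d\geq2$, the fields of degree at most two generate all polynomial fields. Indeed, in each degree the divergence free fields, and the quotient by them, are irreducible $\mathfrak{sl}(d,\R)$-modules, and nonzero elements of both are produced by
$$[x_2^2\partial_2,x_2^m\partial_1]=mx_2^{m+1}\partial_1,\qquad[x_2^m\partial_1,x_1^2\partial_1]=2x_1x_2^m\partial_1 .$$
Thus $\mathfrak{w}$ contains all smooth fields. Finally, the flow of a compactly supported time dependent field is a limit of compositions of autonomous flows.
\end{proof}

Choose $h_-,h_+\in S$ fixing $p$, with derivatives $\frac12I$ and $2I$. Let $B_-$ and $B_+$ be the basins of attraction of $p$ for $h_-$ and for $h_+^{-1}$.

\begin{lemma}\label{mass}
For every probability measure $\mu$ on $M$ we have
$$\sup_{a\in S}\mu(a^{-1}B_-)=\sup_{b\in S}\mu(bB_+)=1 .$$
\end{lemma}

\begin{proof}
Let $\mathcal{M}$ be the weak$^*$ closure of $\{a_*\mu;\ a\in S\}$. By upper semicontinuity, some $\nu\in\mathcal{M}$ maximizes $\nu(\{p\})$. Suppose that the support of $\nu$ has a point $y\neq p$. By Lemma \ref{pairs}, some $a\in S$ sends both $p$ and $y$ into $B_-$. Then any limit point of $(h_-^na)_*\nu$ belongs to $\mathcal{M}$ and gives $p$ mass at least $\nu(a^{-1}B_-)>\nu(\{p\})$, a contradiction. Hence $\delta_p\in\mathcal{M}$, which gives the first equality since $B_-$ is open. The second is the same statement for $-\Sigma$.
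\end{proof}

\begin{theorem}\label{diffeo}
Let $\Sigma$ be a control system satisfying {\rm(R2)} on a closed connected oriented manifold $M$ of dimension $d\geq2$. Then $\Sigma$ is Lusin controllable if and only if it is controllable on $M$ and has no invariant cone field of degree $k$, for any $k\in\{1,\ldots,d-1\}$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, we have to show that Lusin controllability is equivalent to controllability on $\Fr(M)$.

Assume that $\Sigma$ is Lusin controllable, and let $O,O'\subset\Fr(M)$ be open and nonempty. Choose $\Phi$ such that $O\cap D\Phi^{-1}(O')\neq\emptyset$. The projection of this set to $M$ has positive volume, so it meets $K$ if $\varepsilon$ is small. Hence $Dg(O)\cap O'\neq\emptyset$ for some $g\in S$, and (K) applies.

Conversely, assume controllability on $\Fr(M)$. Scalar contractions have no resonances, so Sternberg's theorem \cite{St} linearizes $h_-$ and $h_+^{-1}$ smoothly near $p$. Extending the conjugacies by the dynamics, we get diffeomorphisms $\phi:B_-\rightarrow\R^d$ and $\psi:\R^d\rightarrow B_+$, tangent to the identity at $0$ in our chart, with
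$$\phi(h_-(x))=\tfrac12\phi(x),\qquad h_+(\psi(x))=\psi(2x).$$
Thus, in $C^\infty$ on compact sets,
$$2^nh_-^n(x)=2^n\phi^{-1}(2^{-n}\phi(x))\rightarrow\phi(x),$$
$$h_+^n(2^{-n}x)=\psi(2^n\psi^{-1}(2^{-n}x))\rightarrow\psi(x).$$

Let $\Phi$, $r$ and $\varepsilon$ be given. Applying Lemma \ref{mass} to $\vol$ and to $\Phi_*\vol$, we find $a,b\in S$ such that the open set $a^{-1}B_-\cap\Phi^{-1}(bB_+)$ has volume greater than $1-\varepsilon$. By Vitali's covering theorem, it contains a finite disjoint union $K$ of smoothly embedded closed balls with $\vol(K)>1-\varepsilon$. Both $\phi a$ and $\psi^{-1}b^{-1}\Phi$ are orientation preserving embeddings of $K$ into $\R^d$. Since $d\geq2$, the disc theorem \cite[Chapter 8]{Hi} gives a diffeomorphism $H$, isotopic to the identity with compact support, such that $H\phi a=\psi^{-1}b^{-1}\Phi$ on $K$.

By Lemma \ref{local} there are $s_n\in S$ with $s_n^{[n]}\rightarrow H$ in $C^r$ on a compact neighbourhood of $\phi a(K)$. Then the elements $b\,h_+^n\,s_n\,h_-^n\,a$ of $S$ converge in $C^r$ on $K$ to $b\psi H\phi a=\Phi$.
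\end{proof}

The Liouville equation $\partial_t\rho+\mathrm{div}(\rho X)=0$, $X\in\Sigma$, transports a density $\rho$ to the densities $g_*\rho$, $g\in S$. It is \textbf{approximately controllable} if the orbit of each probability density is $L^1$-dense among probability densities.

\begin{corollary}\label{liouville}
Let $\Sigma$ satisfy {\rm(R2)}. If it is controllable on $M$ and has no invariant cone field, then its Liouville equation is approximately controllable. If $M$ is as in Theorem \ref{topology}, for instance a closed oriented surface or an even-dimensional sphere, the following statements are equivalent:
\begin{itemize}
\item[i)] $\Sigma$ is controllable on $M$;
\item[ii)] $\Sigma$ is Lusin controllable;
\item[iii)] the Liouville equation of $\Sigma$ is approximately controllable.
\end{itemize}
\end{corollary}

\begin{proof}
We first show that $(ii)\Rightarrow(iii)$ on any $M$. As $g_*$ is an isometry of $L^1$, it is enough to consider smooth positive densities $\rho_0,\rho_1$. By Moser's theorem \cite{Mo} there is an orientation preserving $\Phi$ with $(\rho_1\circ\Phi)J\Phi=\rho_0$. If $s_n\rightarrow\Phi$ in $C^1$ on $K$, the probability densities $(\rho_1\circ s_n)Js_n$ converge to $\rho_0$ uniformly on $K$. Hence
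$$\limsup_{n\rightarrow\infty}\|(s_n)_*\rho_0-\rho_1\|_{L^1}\leq2\int_{M\setminus K}\rho_0\,d\vol,$$
which can be made arbitrarily small. The first assertion now follows from Theorem \ref{diffeo}, and $(i)\Rightarrow(ii)$ from Theorems \ref{topology} and \ref{diffeo}. For $(iii)\Rightarrow(i)$, take densities supported in two given open sets and use (K).
\end{proof}

\begin{remark}
By Lemma \ref{generic}, the results of this section apply to $\dot x=f_0(x)+uf_1(x)$, $u\in U$, for an open and dense set of pairs $(f_0,f_1)$ and every $U\subset\R$ with at least two points. They give no bound on the time, and no approximation on the exceptional set $M\setminus K$.
\end{remark}

\section{Examples}

The first two examples are three-dimensional systems of the form
\begin{equation}\label{small}
\dot x=f_0(x)+u_1f_1(x)+u_2f_2(x),\qquad|u_1|,|u_2|\leq\delta,
\end{equation}
where $f_0$ preserves volume and $(f_1,f_2)$ is any pair satisfying (R2). The drift is recurrent and the rank condition holds, so (\ref{small}) is controllable on $M$ for every $\delta>0$ (see \cite[Chapter 4]{Ju}). Only the cones remain to be examined.

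\begin{example}
On the torus $M=(\R/2\pi\mathbb{Z})^3$ take $f_0=(\sin x_2,\sin x_3,\sin x_1)$. At the equilibrium $(\pi,0,0)$, the eigenvalues of $Df_0$ are $-1$ and $\frac12\pm\frac{\sqrt3}{2}i$. At the equilibrium $(0,0,0)$, these same numbers are the eigenvalues of the action of $Df_0$ on $\bigwedge^2\R^3$. In both cases the spectral radius of the time one map is not an eigenvalue. By the Perron--Frobenius theorem for cones, such a map preserves no pointed and generating cone.

So the first equilibrium excludes cone fields of degree $1$, and the second excludes those of degree $2$. By Theorem \ref{diffeo} and Corollary \ref{liouville}, the system is Lusin controllable and its Liouville equation is approximately controllable, however small $\delta$ is.
\end{example}

\begin{example}
Let $M$ be the unit tangent bundle of a closed oriented hyperbolic surface, and let $f_0$ generate the geodesic flow. In the frame formed by the unstable horocyclic, geodesic and stable horocyclic fields, the linearization of (\ref{small}) reads
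$$\dot v=\big(\mathrm{diag}(1,0,-1)+O(\delta)\big)v .$$
The form $q=v_1^2-v_2^2-v_3^2$ satisfies $\dot q=2v_1^2+2v_3^2+O(\delta)|v|^2$. For small $\delta$ this is positive at all $v\neq0$ with $q(v)=0$. Hence $\{v_1\geq\sqrt{v_2^2+v_3^2}\}$ is an invariant cone field of degree $1$. The system satisfies {\rm(R2)} and is controllable on $M$, but it is neither controllable on $\Fr(M)$ nor Lusin controllable. Thus Theorem \ref{topology} does not extend to all closed oriented $3$-manifolds.
\end{example}

The last example shows that compactness is essential in Theorem \ref{topology}.

\begin{example}
On $\R^2$ let $\Sigma$ consist of all smooth globally Lipschitz fields whose Jacobian matrices have positive off-diagonal entries. Given $X\in\Sigma$, the system contains $X+Y$ for every constant field $Y$ and for a small multiple $Y$ of any compactly supported field. So it is controllable and satisfies {\rm(R2)}. Nevertheless, the positive quadrants form an invariant cone field.
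\end{example}

\end{document}
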